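\documentclass{article}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bk}{\mathbf{k}}

\title{Optimal Approximation by ReLU MLPs of Maximal Regularity\\ via a Single Random Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong and Kratsios proved that a function on $[0,1]^d$ with a concave modulus of regularity can be interpolated on a grid, and uniformly approximated, by a small ReLU multilayer perceptron (MLP) with the same modulus. Their proof triangulates the cube and moves pairs of points through the faces of the triangulation. This leaves a question: \textit{is any of this geometry needed?}

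We show that it is not. Round all coordinates of the input to the grid with one common random threshold, and average the target at the rounded point. The rounding preserves $\ell^1$ distances in expectation and moves each point only slightly, so Jensen's inequality gives the regularity and the error bound. The probability of reaching a given grid point is the length of an interval, and this gives the network. The theorem follows in full, with smaller size bounds.
\end{abstract}

\section{Introduction}

A network can be uniformly close to its target and still be much steeper than it. Hong and Kratsios~\cite{HK} showed that this loss of regularity can be avoided entirely. For H\"older targets their result reads as follows. Distances are in the $\ell^1$ norm. We call an MLP \emph{$B$-structured} if the parameters of its first and last affine maps lie in $[-B,B]$, while its other affine maps have no biases and have weights in $\{0,\pm1/2\}$.

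\begin{theorem}[{H\"older Approximation by Structured MLPs; \cite[Theorem 1.1]{HK}}]\label{thm:intro}
Let $B\in\mathbb{N}_+$, and let $f:[0,1]^d\to[-B,B]$ be $\alpha$-H\"older with constant $L\ge0$, where $0<\alpha\le1$. Put $n=\lceil\frac12(LB/d^{1-\alpha})^{1/\alpha}\rceil$. There is a $B$-structured ReLU MLP $\Phi$, which is $\alpha$-H\"older with constant $L$ on $[0,1]^d$, such that
\[
\max_{\bx\in[0,1]^d}|f(\bx)-\Phi(\bx)|\le\frac dB .
\]
It has width at most $8d(n+1)^d$, depth at most $\lceil\log_2d\rceil+4$, and at most $16d(n+1)^d$ nonzero parameters.
\end{theorem}

The full version, \cite[Theorem 4.1]{HK}, is the main theorem of that paper. It allows any concave modulus, even a discontinuous one, and guarantees interpolation on the grid. We give a short proof of it (Theorem~\ref{thm:main}) and then deduce Theorem~\ref{thm:intro}.

\subsection{Technical Contributions: Rounding in Place of Triangulating}

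The difficulty is that a H\"older bound, unlike a Lipschitz bound, cannot be checked one linear piece at a time. The proof in~\cite{HK} meets it with four lemmata. A hyperplane arrangement is shown to triangulate the grid (Lemma 7.5). A formula for hat functions is verified to be affine on each simplex (Lemmata 7.6 and 7.7). Finally, two points are moved along specially chosen paths, with an induction on the dimensions of the faces containing them and a reflection argument for points in different cubes (Lemma 7.8).

We replace all four by the definition
\begin{equation}\label{eq:def}
R(\bx)\eqdef\frac1n\big(\lfloor nx_1+U\rfloor,\dots,\lfloor nx_d+U\rfloor\big),
\qquad
\Phi(\bx)\eqdef\E f(R(\bx)),
\end{equation}
where $U$ is uniform on $[0,1)$. Using the same $U$ for all \emph{points} gives $\E\|R(\bx)-R(\by)\|_1=\|\bx-\by\|_1$, wherever $\bx$ and $\by$ lie. Using the same $U$ for all \emph{coordinates} makes the law of $R(\bx)$ an explicit ReLU expression. The linear pieces of $\Phi$ never have to be identified, and the only tool is the finite form of Jensen's inequality.

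\subsection{Further Results}

The width in Theorem~\ref{thm:main} is smaller than in~\cite{HK} by a factor of $2d$, and regularity on all of $\R^d$ costs no additional layer (Corollary~\ref{cor:global}). The argument also applies to the particular interpolant used in~\cite{HK} (Section~\ref{s:disc}). We do not revisit the statistical results of that paper.

\subsection{Organization of Paper}

Section~\ref{s:related} credits the ingredients and Section~\ref{s:prelim} fixes conventions. Sections~\ref{s:main} and~\ref{s:impl} state the results, and Section~\ref{s:disc} compares the two constructions. The proofs are in Section~\ref{s:proofs}. The complete proof of the main theorem is in Sections~\ref{s:lemmata} and~\ref{s:mainproof}.

\section{Related Literature}\label{s:related}

\subsection{Regular Interpolation by ReLU Networks}

The function $\Phi$ in~\eqref{eq:def} is not new. It is the piecewise linear interpolant used by Yarotsky~\cite[Section 4.2]{Yar}, and~\eqref{eq:hat} below is another way to write his spike function. He controlled its Euclidean modulus at small scales up to a factor $2\sqrt d$. Exact preservation of concave $\ell^1$ moduli by networks of this size is due to~\cite{HK}, and we know of no other earlier proof. The recent application to transformers in~\cite{Jiao} quotes the result from there. Networks based on McShane's extension formula also preserve Lipschitz constants~\cite{PZ,HGK}, but their depth grows with the number of samples. Computing a maximum by a binary tree of ReLU gates is standard; see~\cite{ABMM,HK}.

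\subsection{Threshold Rounding}

Averaging over one threshold shared by all coordinates is the classical description of the Choquet integral, or Lov\'asz extension~\cite{Lov}. Bach~\cite{Bach} develops it on products of ordered sets, and~\eqref{eq:def} is an instance of his Definition 1. Dependent rounding of this kind is also a standard tool in combinatorial optimization~\cite{BTV}.

\subsection{Operators Preserving a Modulus of Continuity}

Bernstein-type operators are known to preserve H\"older classes~\cite{BEP}, and the role of concave moduli in such results is studied in~\cite{ACG}. Proving this by writing the operator as an expectation and applying Jensen's inequality is an old idea; see Khan and Peters~\cite{KP}. Our contribution is the observation that this idea, applied to threshold rounding, yields the whole theorem of~\cite{HK}, network included.

\section{Preliminaries}\label{s:prelim}

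\subsection{Notation}

We write $\sigma(t)=\max\{0,t\}$. Given the dimension $d\in\mathbb{N}_+$ and the resolution $n\in\mathbb{N}_+$, set
\[
K\eqdef\{0,\dots,n\}^d,\qquad N\eqdef(n+1)^d,\qquad r\eqdef\lceil\log_2d\rceil .
\]
Note that $r\le d-1$. The \emph{grid} consists of the $N$ points $\bk/n$ with $\bk\in K$.

\subsection{Uniform Regularity}

As in~\cite{HK}, a \emph{modulus of regularity} of $f:[0,1]^d\to\R$ is a concave, non-decreasing function $\omega:[0,d]\to[0,\infty)$ with $\omega(0)=0$ such that $|f(\bx)-f(\by)|\le\omega(\|\bx-\by\|_1)$ for all $\bx,\by$. The H\"older case is $\omega(t)=Lt^\alpha$. In general $\omega$ may jump at $0$ and $f$ need not be measurable. This is harmless, because we apply them only to random variables with finitely many values.

\subsection{Multilayer Perceptrons with ReLU Activation Function}

A ReLU MLP is a composition $A_{D+1}\circ\sigma\circ A_D\circ\dots\circ\sigma\circ A_1$, where the $A_j$ are affine and $\sigma$ acts coordinatewise. Again as in~\cite{HK}, its \emph{depth} is the number $D$ of hidden layers, and its \emph{width} is the size of the largest hidden layer. Its \emph{parameters} are the weights and biases of the $A_j$.

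\section{Main Results}\label{s:main}

\begin{theorem}[Regular Approximation by Interpolating ReLU MLPs]\label{thm:main}
Let $f:[0,1]^d\to\R$ have modulus of regularity $\omega$, and let $n\in\mathbb{N}_+$. On $[0,1]^d$, the function $\Phi$ in~\eqref{eq:def} has the following properties.
\begin{enumerate}
\item[(i)] \textbf{Interpolation:} $\Phi=f$ on the grid.
\item[(ii)] \textbf{Regularity:} $\omega$ is a modulus of regularity of $\Phi$.
\item[(iii)] \textbf{Approximation:} $|f(\bx)-\Phi(\bx)|\le\omega\big(\frac d{2n}\big)$ for every $\bx$.
\item[(iv)] \textbf{Size:} $\Phi$ is computed by a ReLU MLP of width at most $4N$ and depth $r+2$, with at most $(12r+10)N$ nonzero parameters. The output weights are the values of $f$ on the grid, and no other parameter depends on $f$.
\end{enumerate}
\end{theorem}

Since $12r+10\le12d-2$, this contains \cite[Theorem 4.1]{HK}, where the three size bounds are $8dN$, $r+4$ and $16dN$.

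\section{Implications of Theorem~\ref{thm:main}}\label{s:impl}

Let $p:\R^d\to[0,1]^d$ clip each coordinate to $[0,1]$. In \cite[Corollary 5.1]{HK}, global regularity is obtained by adding a layer that computes $p$. Here it is enough to remove $2d$ neurons.

\begin{corollary}[Global Regularity at No Cost]\label{cor:global}
The function $\Phi\circ p$ is computed on $\R^d$ by a ReLU MLP obeying the bounds in Theorem~\ref{thm:main}(iv). For all $\bx,\by\in\R^d$,
\[
|\Phi(p(\bx))-\Phi(p(\by))|\le\omega\big(\min\{\|\bx-\by\|_1,d\}\big).
\]
\end{corollary}

\section{Discussion}\label{s:disc}

\subsection{The Reflected Kuhn Interpolant Is Also an Average}

The hat functions in~\cite{HK} depend on the parities of the grid point, and so differ from ours. They come from another rounding. For $s\in[0,n]$, let $\rho(s)$ be the integer $k$ such that
\[
k\text{ is even and }U\ge|s-k|,\qquad\text{or}\qquad k\text{ is odd and }U<1-|s-k|.
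\]
Exactly one integer qualifies, and $\rho(s)$ has the same law as $\lfloor s+U\rfloor$. For fixed $U$ the map $\rho$ is non-decreasing, since $\{s:\rho(s)=k\}$ is an interval containing $k$. The proof of (i)--(iii) uses only this law and this monotonicity, so it also applies to $R(\bx)=(\rho(nx_i)/n)_{i=1}^d$. For that rounding, with empty maxima read as $0$,
\[
\mathbb{P}\big(R(\bx)=\bk/n\big)=\sigma\Big(1-\max_{i:\,k_i\text{ even}}|nx_i-k_i|-\max_{i:\,k_i\text{ odd}}|nx_i-k_i|\Big).
\]
This is the hat function of~\cite{HK}. Thus the same argument proves (i)--(iii) for their interpolant.

\subsection{The Restriction on the Parameters}

The main theorem places no restriction on the values of the parameters, but Theorem~\ref{thm:intro} does. Our network, like the one written down in~\cite{HK}, has biases in its last hidden layer, and its first layer has parameters of size $n$, which may exceed $B$. Section~\ref{s:secondary} therefore rewires it to meet the restriction exactly. That step is not used for Theorem~\ref{thm:main}.

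\section{Proofs}\label{s:proofs}

\subsection{The Rounding Lemma}\label{s:lemmata}

\begin{lemma}[Rounding with a Common Threshold]\label{lem:round}
For $\bx,\by\in[0,1]^d$ and $\bk\in K$, the point $R(\bx)$ lies on the grid, and
\begin{gather}
\E\|R(\bx)-R(\by)\|_1=\|\bx-\by\|_1,\qquad \E\|R(\bx)-\bx\|_1\le\frac d{2n},\label{eq:dist}\\
h_{\bk}(\bx)\eqdef\mathbb{P}\big(R(\bx)=\bk/n\big)=\sigma\Big(1-\max_i\sigma(nx_i-k_i)-\max_i\sigma(k_i-nx_i)\Big).\label{eq:hat}
\end{gather}
\end{lemma}

\begin{proof}
The first claim holds because $0\le nx_i+U<n+1$. If $s$ has fractional part $\theta$, then $\lfloor s+U\rfloor$ equals $\lfloor s\rfloor+1$ with probability $\theta$, and $\lfloor s\rfloor$ otherwise. Hence
\[
\E\lfloor s+U\rfloor=s,\qquad \E\big|\lfloor s+U\rfloor-s\big|=2\theta(1-\theta)\le\tfrac12 .
\]
For $s\ge t$ the difference $\lfloor s+U\rfloor-\lfloor t+U\rfloor$ is non-negative, so its absolute value has mean $s-t$. Summing over the coordinates and dividing by $n$ gives~\eqref{eq:dist}.

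Next, $R(\bx)=\bk/n$ means that $k_i-nx_i\le U<1-(nx_i-k_i)$ for every $i$. Together with $0\le U<1$, this says
\[
\max_i\sigma(k_i-nx_i)\le U<1-\max_i\sigma(nx_i-k_i).
\]
The length of this possibly empty interval is~\eqref{eq:hat}.
\end{proof}

\subsection{Proof of the Main Result (Theorem~\ref{thm:main})}\label{s:mainproof}

\begin{proof}
The map $R$ fixes every grid point, which gives (i). By Jensen's inequality, \eqref{eq:dist} and the monotonicity of $\omega$,
\begin{align*}
|\Phi(\bx)-\Phi(\by)|&\le\E\,\omega\big(\|R(\bx)-R(\by)\|_1\big)\le\omega\big(\|\bx-\by\|_1\big),\\
|\Phi(\bx)-f(\bx)|&\le\E\,\omega\big(\|R(\bx)-\bx\|_1\big)\le\omega\big(\tfrac d{2n}\big).
\end{align*}
These are (ii) and (iii).

For (iv), we have $\Phi=\sum_{\bk\in K}f(\bk/n)h_{\bk}$, and we compute the maxima in~\eqref{eq:hat} by pairwise comparison. For $0\le\ell\le r$, cut $\{1,\dots,d\}$ into consecutive blocks of length $2^\ell$, the last possibly shorter. A \emph{maximum of level $\ell$} is a function
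\[
\max_{i\in I}\sigma\big(\pm(nx_i-k_i)\big),
\]
specified by one of these blocks $I$, one sign, and $(k_i)_{i\in I}\in\{0,\dots,n\}^I$. A sum of numbers that are all at least $2$ is at most their product. So each level has $2\sum_I(n+1)^{|I|}\le2N$ maxima.
\begin{itemize}
\item \emph{Layer $1$} consists of the maxima of level $0$. Each is one neuron with one weight and one bias. This takes at most $4N$ parameters.
\item \emph{Layer $\ell+1$, for $1\le\ell\le r$,} represents each maximum of level $\ell$ as a sum of two neurons,
\[
\max\{a,b\}=\sigma(a)+\sigma(b-a).
\]
Here $a,b\ge0$ are the maxima of level $\ell-1$ on its two sub-blocks, with $b=0$ if there is only one. Each of $a,b$ is a sum of at most two neurons of layer $\ell$, so the new pair needs at most $2+4$ weights, all equal to $\pm1$. This takes at most $4N$ neurons and $12N$ parameters.
\item \emph{Layer $r+2$} consists of the $N$ neurons $h_{\bk}$. The two maxima in~\eqref{eq:hat} have level $r$, so each $h_{\bk}$ needs at most four weights and a bias. With the output weights $f(\bk/n)$, this takes at most $6N$ parameters.
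\end{itemize}
The width is at most $4N$, and the parameters total at most $(12r+10)N$.
\end{proof}

\subsection{Proof of Secondary Approximation Results}\label{s:secondary}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Delete the first-layer neurons $\sigma(-nx_i)$ and $\sigma(nx_i-n)$, which replaces these terms by $0$ in~\eqref{eq:hat}. We claim that the modified hat at $\bx\in\R^d$ equals $h_{\bk}(p(\bx))$. Suppose some $i$ has $x_i<0$ and $k_i>0$, or $x_i>1$ and $k_i<n$. Then a retained term is at least $1$ at both $\bx$ and $p(\bx)$, and both values vanish. Otherwise each coordinate outside $[0,1]$ contributes only zeros to both formulas, and the other coordinates agree. This proves the claim. The inequality follows from (ii), since $\|p(\bx)-p(\by)\|_1\le\min\{\|\bx-\by\|_1,d\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
If $L=0$ use the constant network $f$, and if $B=1$ use the zero network. Otherwise $n\ge1$ and $B\ge2$. Take $\Phi$ from Theorem~\ref{thm:main} with $\omega(t)=Lt^\alpha$. The choice of $n$ gives $\omega(\frac d{2n})\le d/B$. It remains to compute $\Phi$ on the cube by a $B$-structured network of the stated size.

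We produce large numbers by repetition. For an integer $T$ chosen below, let layer $1$ hold $T$ copies of each of $\sigma(2x_1),\dots,\sigma(2x_d)$ and $\sigma(2)$. This takes $(d+1)T$ parameters. For any integer $0\le t\le T$, a neuron in layer $2$ can then output $tx_i$, or the constant $t$, using $t$ weights equal to $1/2$.

\medskip\noindent\textbf{Case $d\ge2$.}
Put $G=2^{r+2}$ and $T=Gn$. Let layer $2$ hold $Gnx_1,\dots,Gnx_d$ and $G,2G,\dots,nG$, using $dT+T(n+1)/2$ weights. Let layer $3$ hold the neurons $\sigma(\pm\frac12(Gnx_i-Gk_i))$, which are the maxima of level $0$ multiplied by $G/2$. Follow it by the $r$ comparison layers of Section~\ref{s:mainproof}, with their weights halved. Also pass the constant $G$ through layers $3,\dots,r+3$ with weight $1/2$ at each step.

Since $G/2^{r+1}=2$, layer $r+3$ represents twice the maxima of level $r$, together with the constant $2$. So layer $r+4$ computes each $h_{\bk}$ with weights $\pm1/2$ and no bias. The output weights are $f(\bk/n)\in[-B,B]$.

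From $G\le2^{d+1}$ and $N\ge2^{d-2}(n+1)^2\ge2^dn$ we get $T\le2N$ and $T(n+1)/2\le4N$. The first two layers thus use at most $(4d+6)N$ parameters, and passing the constant uses $r+1\le N$. The rest uses at most $(12r+4)N$: the count is that of Section~\ref{s:mainproof}, improved by noting that the first comparison layer reads single neurons and needs only $6N$ weights. As $r\le d-1$, the total is at most $(16d-1)N$. The width is at most $\max\{2(d+1)N,\,4N+1\}\le8dN$.

\medskip\noindent\textbf{Case $d=1$.}
Now $\Phi$ is the usual piecewise linear interpolant, so
\[
\Phi(x)=f(0)+\sum_{j=0}^{n-1}\delta_j\,\sigma(nx-j),\qquad
|\delta_j|\le2\omega(\tfrac1n)\le4\omega(\tfrac1{2n})\le\tfrac4B\le B .
\]
Here $\delta_0$ is a first difference of the grid values, and the other $\delta_j$ are second differences. Put $T=2n$ and $s=\lceil\sqrt n\,\rceil$. Write each $j<n$ as $j=as+b$, with $0\le b<s$ and $0\le a\le A\eqdef\lfloor(n-1)/s\rfloor<s$. After layer $1$, use the following layers.
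\begin{center}
\begin{tabular}{@{}cll@{}}
\toprule
Layer & Neurons & Parameters (at most)\\
\midrule
$2$ & $2nx$; \ $A$ copies of $2s$; \ $2b$ for each $b$ & $2n+2n+s(s-1)$\\
$3$ & $\sigma(nx-as)$ for each $a$; \ $b$ for each $b$ & $s(s+1)/2+s$\\
$4$ & two copies of $\sigma\big(\frac12\sigma(nx-as)-\frac12b\big)=\frac12\sigma(nx-j)$ for each $j$ & $4n$\\
Output & weight $\delta_j$ on both copies; \ bias $f(0)$ & $2n+1$\\
\bottomrule
\end{tabular}
\end{center}
The neuron $\sigma(nx-as)$ reads $2nx$ with weight $1/2$, and $a$ copies of $2s$ with weight $-1/2$. The network is $B$-structured, with depth $4$ and width $4n$. Including the $4n$ parameters of layer $1$, it has at most $14n+1+(3s^2+s)/2$ nonzero parameters. This is less than $16(n+1)$, because $n\ge(s-1)^2+1$ gives
\[
2n+15-\tfrac12(3s^2+s)\ge\tfrac12(s^2-9s+38)>0.\qedhere
\]
\end{proof}

\end{document}
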